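# The Critical Box Size for Random Feature KL Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback-Leibler (KL) divergence between distributions on $\mathbb R^n$ can be estimated by maximizing the Donsker-Varadhan bound over networks with $m$ random ReLU neurons and output weights in $[-C/m,C/m]$. The existing analysis takes $C$ large and bounds the approximation error by $O(m^{-1/2})$. We determine what happens near the smallest box that works, $C_*$. For $C=(1+\epsilon)C_*$ with $0\le\epsilon\le1$, the expected error is $O\big(m^{-1}(1+m\epsilon^2)^{-3/n}\big)$. The constant has no further dependence on the dimension, and the distributions need not have densities. For small $\epsilon$ we prove a matching lower bound, uniform in $\epsilon$ and $m$, for truncated Gaussians that are centered or share a covariance. The transition takes place in the window $|\epsilon|\asymp m^{-1/2}$, where $m$ times the error converges to half the squared norm of a Gaussian element projected onto a cone. For $C<C_*$, the estimate has Gaussian fluctuations of order $m^{-1/2}$ around a value below the KL divergence.

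## 1 Introduction

Neural estimators of the KL divergence maximize a variational lower bound over a class of networks. Foss and Lamperski [1] obtained error guarantees for such an estimator by drawing the hidden layer at random and confining the output weights to a box, $[-C/m,C/m]^m$. Their value of $C$ comes from a smoothness bound that is rarely known, and their optimization bounds grow exponentially with $C$. It is therefore natural to look for the smallest box that works. This paper asks how many neurons the estimator needs at that box, and how much it gains from a slightly larger one.

**Related Work.** Variational divergence estimators were developed in [2, 3]. The bounds of [1, 4] decay as $m^{-1/2}$ in the number of neurons. A closed-form alternative appears in [5], and fast stochastic methods for log-expectation-exponential objectives appear in [6].

The box constraint goes back to Rahimi and Recht [7]. They approximate an infinite network whose weight density is bounded by $C$, using weights bounded by $C/m$, with squared $L^2$ error $O(1/m)$. Faster rates are known when the $\ell^2$ norm of the weights may grow by a constant factor [8, 9]. For independent ReLU neurons, [9] gives squared error $O((m/\log m)^{-1-3/n})$, and [10] removes the logarithm by adding deterministic neurons. These two results allow square-integrable weight densities, a larger class than ours. However, they use Lebesgue measure, have dimension-dependent constants, and do not place the weights in a prescribed box. Lower bounds for separated neurons on the sphere are proved in [11]. Minimum $\ell^p$-norm interpolation of finite samples, for $1<p<\infty$, is analyzed through its dual in [12]. To our knowledge, no earlier work determines the error as the weight bound approaches its smallest admissible value.

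Several of our tools are classical.

- The exponent $3/n$ comes from the linearity of a ReLU away from its kink, as in zonoid approximation [13, 14].
- That independent points need not cost a logarithm was shown for Sobolev approximation in [15].
- Infimal convolution formulas for restricted divergences [16] and central limit theorems for sampled optimization problems [17] are known in general. Theorem 2(a) is an instance of these principles.
- Projections of Gaussians onto cones appear in boundary problems in statistics [18].
- Our test functions are localized ridgelets [19].

**Contribution.** The main contribution is the error curve
$$
r(\epsilon,m)=\epsilon_-^2+\frac1m\left(1+m\epsilon_+^2\right)^{-3/n},\qquad \epsilon_\pm=\max\{\pm\epsilon,0\},
$$
for the box $C=(1+\epsilon)C_*$. It is an upper bound for every pair of distributions with $C_*<\infty$. Near the threshold it is the exact order for Gaussian examples, including the pair used in the experiments of [1]. We also find the limit law in the critical window for every pair. It shows that the error at $C_*$ has order $1/m$ exactly when a certain normal cone is nontrivial.

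The upper bound rests on a new random feature approximation result, which allows arbitrarily little slack in the weights and has no logarithmic factor.

## 2 A Threshold for the Box Size

**Notation:** $B_R$ is the closed Euclidean ball of radius $R$ in $\mathbb R^n$, and $\sigma(t)=\max\{t,0\}$. Let $\tau$ be the uniform probability measure on $V=\mathbb S^{n-1}\times[-R,R]$. For $v=(w,b)\in V$, put $\tilde x=(x,1)$ and $\phi_v(x)=\sigma(v^\top\tilde x)$. The neurons $v_1,\dots,v_m$ are independent with law $\tau$, and $\tau_m$ is their empirical measure. We write $\tau F$ for $\int F\,d\tau$. For a signed measure $\nu$, put $F_\nu(v)=\int\phi_v\,d\nu$.

### 2.1 Background: The Donsker-Varadhan Bound

For probability measures $\mathbb P,\mathbb Q$ and a bounded function $\psi$, define
$$
J(\psi)=\mathbb E_{\mathbb P}\psi-\log\mathbb E_{\mathbb Q}e^{\psi},\qquad
\Phi(\psi)=\log\mathbb E_{\mathbb P}e^{\psi}-\mathbb E_{\mathbb P}\psi .
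$$
The Donsker-Varadhan inequality states that $J(\psi)\le D_{KL}(\mathbb P\|\mathbb Q)$. If $g$ is bounded and equals $\log\frac{d\mathbb P}{d\mathbb Q}$ up to a constant, substitution gives
$$
D_{KL}(\mathbb P\|\mathbb Q)-J(\psi)=\Phi(\psi-g).\tag{1}
$$

### 2.2 The Estimator

Finite and infinite networks are denoted by
$$
\psi_\theta=\sum_{i=1}^m\theta_i\phi_{v_i},\qquad \Psi_\ell=\int\ell(v)\phi_v\,d\tau(v).
$$
With $\Theta_C=[-C/m,C/m]^m$, set
$$
D_{C,m}=\max_{\theta\in\Theta_C}J(\psi_\theta),\qquad
D_C=\max_{\|\ell\|_\infty\le C}J(\Psi_\ell),\qquad
\mathcal E_m(C)=D_{KL}(\mathbb P\|\mathbb Q)-D_{C,m}.
$$
The algorithm of [1] is a projected stochastic gradient method for the first problem. Its error is $\mathcal E_m(C)$ plus a nonnegative optimization error. We study $\mathcal E_m(C)$, so our lower bounds apply to $D_{KL}(\mathbb P\|\mathbb Q)-J(\psi_\theta)$ for every algorithm that returns $\theta\in\Theta_C$, however many samples it uses.

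The *critical box size* is
$$
C_*=\min\Big\{\|\ell\|_\infty:\ \Psi_\ell-\log\tfrac{d\mathbb P}{d\mathbb Q}\text{ is }\mathbb Q\text{-a.s. constant}\Big\}.
$$
The extrema defining $D_C$ and, when it is finite, $C_*$ are attained. Indeed, balls in $L^\infty(\tau)$ are weak-$*$ compact, and on such a ball weak-$*$ convergence of $\ell$ gives uniform convergence of the equi-Lipschitz functions $\Psi_\ell$ on $B_R$.

### 2.3 A Random Feature Approximation Result

The following proposition is proved in Appendix B.

**Proposition 1.** *There is an absolute constant $K$ with the following property. Let $\mathbb P$ be any probability measure on $B_R$, let $C_0>0$ and $0\le\epsilon\le1$, and put $C=(1+\epsilon)C_0$. Then for all $n,m\ge1$,*
$$
\mathbb E\sup_{\|\ell\|_\infty\le C_0}\ \min_{\theta\in\Theta_C}\|\psi_\theta-\Psi_\ell\|_{L^2(\mathbb P)}^2\le K\frac{R^2C_0^2}{m}\left(1+m\epsilon^2\right)^{-3/n}.
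$$
*If $m\ge R^2C_0^2$, the same bound holds with $\Phi(\psi_\theta-\Psi_\ell)$ in place of the squared norm.*

**Remark 1.** The rate can be understood as follows. In a part of $V$ of diameter $h$, the number of neurons has relative fluctuations of order $(mh^n)^{-1/2}$. The slack $\epsilon$ can correct these down to the scale $h=(m\epsilon^2)^{-1/n}$. The finer fluctuations contribute $h^3/m$ to the squared error.

### 2.4 Main Result: Error Bounds and Limit Laws

**Assumption 1.** $\mathbb P\ne\mathbb Q$ are supported in $B_R$, and $C_*<\infty$.

For a continuous log-density ratio, the smoothness assumption of [1] implies $C_*\le C_\Theta$, where $C_\Theta$ is the box size used there [1, Lemma 9]. The next assumption is needed only for lower bounds.

**Assumption 2.** $\mathbb P$ is concentrated on a connected open set $\Omega\subset B_R$, where it has a continuous positive density $p$.

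Fix a minimizer $\ell_*$ with $|\ell_*|\le C_*$ everywhere, and put $g=\Psi_{\ell_*}$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mathbb P)$. Other functions are regarded as elements of $\mathcal H$ after centering. Thus $\langle\cdot,\cdot\rangle$ is the covariance and $\|\cdot\|$ is the standard deviation. For $\eta\in\mathcal H$, put $F_\eta(v)=\langle\eta,\phi_v\rangle$, and define
$$
\mathcal N=\{\eta\in\mathcal H:\ \langle\eta,g\rangle=C_*\,\tau|F_\eta|\}.
$$
This is the normal cone at $g$ of the convex set $\{\Psi_\ell:\|\ell\|_\infty\le C_*\}$. Let $\Pi_{\mathcal N}$ be the projection onto it.

Both theorems below are proved in Appendix C.

**Theorem 1.** *Let Assumption 1 hold, and write $C=(1+\epsilon)C_*$.*

*(a) There is an absolute constant $K$ such that, for $|\epsilon|\le1$ and $m\ge R^2C_*^2$,*
$$
\mathbb E\,\mathcal E_m(C)\le KR^2C_*^2\,r(\epsilon,m).
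$$

*(b) Suppose that Assumption 2 holds and $\mathcal N\ne\{0\}$. For each $\gamma\in(0,1/2)$ there are $c,\epsilon_0,m_0>0$, depending on $\mathbb P,\mathbb Q,R,\gamma$, such that*
$$
\mathbb E\,\mathcal E_m(C)\ge c\,r(\epsilon,m)
$$
*for all $m\ge m_0$ and $\epsilon\in[-1,m^{-1/2}]\cup[m^{-\gamma},\epsilon_0]$.*

*(c) Suppose that Assumption 2 holds and that $\log\frac{d\mathbb P}{d\mathbb Q}$ is a quadratic form or a linear form, up to a constant. Then $\mathcal N\neq\{0\}$, and the bound in (b) holds for all $\epsilon\in[-1,\epsilon_0]$.*

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $0<C<C_*$, then*
$$
D_C=\min_\mu\big\{D_{KL}(\mu\|\mathbb Q)+C\,\tau|F_{\mathbb P-\mu}|\big\}<D_{KL}(\mathbb P\|\mathbb Q).
$$
*The minimum is over probability measures and is attained at a unique $\mu_C$. Moreover, $\sqrt m\,(D_{C,m}-D_C)$ converges in law to a centered normal variable with variance $C^2\operatorname{Var}_\tau|F_{\mathbb P-\mu_C}|>0$.*

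*(b) Let $G$ be the centered Gaussian element of $\mathcal H$ with the same covariance as $\ell_*(v_1)\phi_{v_1}$. For each $t\in\mathbb R$,*
$$
m\,\mathcal E_m\big((1+t/\sqrt m)\,C_*\big)\ \Longrightarrow\ \tfrac12\big\|\Pi_{\mathcal N}(G-tg)\big\|^2 .
$$
*The limit is zero if $\mathcal N=\{0\}$, and it is an unbounded random variable otherwise.*

**Remark 2.** Since $\mathcal E_m$ is nonincreasing in $C$, the value $D_{C,m}$ is consistent exactly when $C\ge C_*$. Under the hypotheses of Theorem 1(b), the regimes are as follows.

| Box size | Error $\mathcal E_m(C)$ |
|---|---|
| $0<C<C_*$ | a positive constant, with fluctuations of order $m^{-1/2}$ |
| $C=(1+t/\sqrt m)\,C_*$ | order $m^{-1}$, with a random limit |
| $C=(1+m^{-\gamma})\,C_*$, $0<\gamma<1/2$ | mean of order $m^{-1-3(1-2\gamma)/n}$ |
| $C=(1+\epsilon)\,C_*$, $\epsilon>0$ small and fixed | mean of order $m^{-1-3/n}$ |

**Remark 3.** We have not optimized $K$, and the proof gives a large value. The gain over $1/m$ is substantial only when $m\epsilon^2$ is exponential in $n$. For $\epsilon\le0$, the proof gives the explicit bound $R^2C_*^2(\epsilon^2/2+2/m)$ for every $m$.

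## 3 Examples

For Gaussians conditioned on $\Omega$, the threshold can be computed, and it does not depend on $\Omega$. The first case below covers centered Gaussians, and the second covers Gaussians with a common covariance. The proof is in Appendix C.2.

**Proposition 2.** *Let Assumption 2 hold, let $\mathbb Q$ be equivalent to $\mathbb P$, and let $w$ be uniform on $\mathbb S^{n-1}$.*

*(i) If $\log\frac{d\mathbb P}{d\mathbb Q}=\frac12x^\top Ax+\mathrm{const}$ with $A\ne0$ symmetric, then*
$$
C_*=2R\max_{M=M^\top\neq0}\frac{\operatorname{tr}(AM)}{\mathbb E|w^\top Mw|}.
$$

*(ii) If $\log\frac{d\mathbb P}{d\mathbb Q}=a^\top x+\mathrm{const}$ with $a\neq0$, then $C_*=2\|a\|_2/\mathbb E|w_1|$.*

*In both cases $\mathcal N\ne\{0\}$.*

The representation attaining (ii) is the sign function of [1, Lemma 8].

The experiments in [1] compare a truncated standard Gaussian with the uniform distribution on $[-2,2]^n$. Take any $R\ge2\sqrt n$. Here $A=-I$, and $|\operatorname{tr}M|\le n\,\mathbb E|w^\top Mw|$ with equality at $M=-I$. Hence
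$$
C_*=2Rn .
$$
This also bears on the discussion of dimension in [1, Remark 2]. The constants there contain a factor $\frac{2A_{n-1}}{(2\pi)^n}\rho$, where $A_{n-1}$ is the area of the sphere and $\rho$ is the smoothness bound. For fixed $\rho$, this factor decays superexponentially in $n$. In this example, $C_\Theta\ge C_*$ forces it to be at least $n/4$.

The cone $\mathcal N$ can also be trivial. Let $n=R=1$, let $\mathbb Q$ be uniform on $(-1,1)$, and let $d\mathbb P/d\mathbb Q\propto e^{\cos x}$. Since $\Psi_\ell''(x)=\frac14(\ell(1,-x)+\ell(-1,x))$, we have $C_*=2$, with minimizer $\ell_*(w,b)=-2\cos b$. Here $|\ell_*|<C_*$ almost everywhere, so $\mathcal N=\{0\}$ by Lemma 2 below. The error at the critical box is then $o(1/m)$ in probability.

## 4 Conclusion

The box-constrained random feature estimator has a threshold $C_*$, and the curve $r(\epsilon,m)$ bounds its error on both sides of it. The curve is sharp near $C_*$ for the Gaussian examples. Under Assumption 2, it gives the correct exponents whenever the normal cone is nontrivial. We have not determined the exact rate at $C_*$ when that cone is trivial, or how the constants in the lower bounds depend on the dimension.

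## Appendix A. Elementary Background Results

Dividing $x$ and $b$ by $R$ multiplies $C$ and $C_*$ by $R$ and leaves the error unchanged. We therefore take $R=1$ in all proofs.

### A.1 Probability Inequalities

Write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, independent of the neurons. We use the following facts.

First, for vectors $y_i$ in a Euclidean space, a binomial variable $N$, and $q\ge2$,
$$
\Big\|\sum_i\xi_iy_i\Big\|_{(q)}\le K_q\Big(\sum_i|y_i|^2\Big)^{1/2},\qquad \|N\|_{(q)}\le K_q\max\{1,\mathbb EN\}.\tag{2}
$$
These are the Khintchine-Kahane inequality [20] and a case of Rosenthal's inequality. The constants depend only on $q$.

Second, for bounded families $a_{it},b_t$, we have the contraction inequality [21]
$$
\mathbb E\sup_t\Big[b_t+\sum_i\xi_i|a_{it}|\Big]\le\mathbb E\sup_t\Big[b_t+\sum_i\xi_ia_{it}\Big].\tag{3}
$$
For one sign, twice the left side is $\sup_{t,t'}(b_t+b_{t'}+|a_t|-|a_{t'}|)$. This is at most $\sup_{t,t'}(b_t+b_{t'}+|a_t-a_{t'}|)$, which is twice the right side. The general case follows one sign at a time.

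### A.2 The Error as a Distance

Define $d_m(C)=\min_{\theta\in\Theta_C}\|\psi_\theta-g\|$.

**Lemma 1.** *(a) If $\delta$ has oscillation at most $s$ on the support of $\mathbb P$, then $\Phi(\delta)\le s^2/8$ and*
$$
\tfrac12e^{-s}\|\delta\|^2\le\Phi(\delta)\le\tfrac12e^s\|\delta\|^2.
$$

*(b) For $C\le2C_*$, we have $\mathcal E_m(C)\ge\frac12e^{-6C_*}d_m(C)^2$. Also, $\mathcal E_m(C)=(\frac12+o(1))\,d_m(C)^2$ as $d_m(C)\to0$, uniformly in $m$, $C$, and the neurons.*

*(c) If $|\ell|\le C$ and $\hat\psi=\frac1m\sum_i\ell(v_i)\phi_{v_i}$, then every bounded deterministic $\delta$ satisfies*
$$
\mathbb E\,\Phi(\delta+\hat\psi-\Psi_\ell)\le\Phi(\delta)+2C^2/m.
$$

*Proof.* (a) Taylor's formula gives $\Phi(\delta)=\int_0^1(1-t)\operatorname{Var}_{\mathbb P_t}(\delta)\,dt$, where $\mathbb P_t\propto e^{t\delta}\mathbb P$. Each variance is at most $s^2/4$, and $e^{-s}\le d\mathbb P_t/d\mathbb P\le e^s$.

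(b) The functions $\psi_\theta-g$ are $3C_*$-Lipschitz, so (1) and (a) give the first claim. By the Arzelà-Ascoli theorem, the oscillation of a $3C_*$-Lipschitz function on the support of $\mathbb P$ tends to zero uniformly with its standard deviation. Apply (a) to the minimizers defining $d_m$ and $\mathcal E_m$. For both, $\|\psi_\theta-g\|\le e^{6C_*}d_m$.

(c) Hoeffding's lemma gives $\mathbb Ee^{\hat\psi(x)-\Psi_\ell(x)}\le e^{2C^2/m}$ for each $x$. Move the expectation inside the logarithm by Jensen's inequality. ∎

**Lemma 2.** *(a) $d_m(C)=\sup_{\|\eta\|\le1}\big[\langle\eta,g\rangle-C\tau_m|F_\eta|\big]$.*

*(b) $\eta\in\mathcal N$ if and only if $\ell_*F_\eta=C_*|F_\eta|$ almost everywhere.*

*(c) If $\nu\ne0$ is a finite signed measure on $B_1$ of total mass zero, then $|F_\nu|$ is continuous and nonconstant.*

*Proof.* Part (a) is the dual formula for the distance to a compact convex set, whose support function here is $C\tau_m|F_\eta|$. Part (b) follows from $\langle\eta,g\rangle=\tau(\ell_*F_\eta)$.

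For (c), continuity is immediate. Extend $F_\nu(w,b)$ to all real $b$ by the same formula. It vanishes for $b\le-1$ and is constant in $b\ge1$. So if $|F_\nu|$ is constant on $V$, then $F_\nu$ vanishes for all $(w,b)$. Its second derivative in $b$ is the image of $\nu$ under $x\mapsto-w^\top x$. All these images then vanish, so the Fourier transform of $\nu$ is zero, a contradiction. ∎

## Appendix B. Approximation with Little Slack

In this appendix, $K$ denotes absolute constants. We first show that a network with random signs can be nearly cancelled by a small weight density. Symmetrization then reduces Proposition 1 to this fact.

### B.1 Spreading a Neuron over Nearby Cells

Give $V$ the metric $\|w-w'\|_2+|b-b'|$, and put $h_j=2^{-j}$. For $j\ge1$, choose a maximal $h_j$-separated set $U_j\subset\mathbb S^{n-1}$, and divide $[-1,1]$ into intervals of length $h_j$.

A *cell* of level $j$ is the product of one of these intervals with an open cap of Euclidean radius $h_j/2$ around a point of $U_j$. Replacing the cap by the Voronoi cell of that point gives a *region*. The cells of one level are disjoint. The regions partition $V$ and have diameter at most $3h_j$.

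A cap of radius $t$ has normalized area at most $K^nt^{n-1}$, and at least $K^{-n}t^{n-1}$ if $t\le1$. Comparing volumes gives an absolute $L\ge1$ such that:

- every cell and region of level $j$ has $\tau$-measure between $L^{-n}h_j^n$ and $L^nh_j^n$;
- every ball of radius $10h_j$ meets at most $L^n$ regions of level $j$.

**Lemma 3.** *For $j\ge1$ there are measurable coefficients $\lambda_S(v)$, indexed by the cells of level $j$, such that $\sum_S|\lambda_S(v)|\le3$ and*
$$
T_j(v,\cdot)=\sum_S\lambda_S(v)\frac{\mathbf 1_S}{\tau(S)}
$$
*is supported within distance $5h_j$ of $v$ and satisfies $\int T_j(v,v')\,v'\,d\tau(v')=v$.*

*Proof.* Write $h=h_j$ and $v=(w,b)$. By maximality of $U_j$, its convex hull contains the ball of radius $1-h^2/2$. The ray through $w$ leaves the hull at a point $tw$, with $1-h^2/2\le t\le1$.

This point lies in a facet contained in $\{y:z^\top y=s\}$, where $\|z\|_2=1$ and $s\ge1-h^2/2$. Both $w$ and the vertices $u_k$ of the facet have inner product at least $s$ with $z$, so they are within $h$ of $z$. Thus $tw=\sum_k\pi_ku_k$ is a convex combination with $\|u_k-w\|_2\le2h$. Triangulating the facets makes this choice measurable.

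The cap around $u_k$ has barycenter $t'u_k$, with $1-h^2/8\le t'\le1$. Put $\kappa=tt'\in[1-5h^2/8,1]$. Let $b_1$ be the midpoint of the interval containing $\kappa b$, and let $b_2$ be an adjacent midpoint. Write $\kappa b=\beta_1b_1+\beta_2b_2$ with $\beta_1+\beta_2=1$. Then $|\beta_1|+|\beta_2|\le2$, and
$$
v=\sum_{k,l}\frac{\pi_k\beta_l}{\kappa}\,(t'u_k,b_l).
$$
The points $(t'u_k,b_l)$ are barycenters of cells, and the coefficients have absolute sum at most $2/\kappa\le3$. Every point of these cells is within $5h/2$ of $v$ in each of the two coordinates. ∎

Set $T_0=0$. For a fixed $x\in B_1$, define
$$
\Delta_j(v)=\phi_v(x)-\int T_j(v,v')\phi_{v'}(x)\,d\tau(v').
$$
If $|v^\top\tilde x|>5h_j$, then $\phi_{v'}(x)$ is linear in $v'$ within distance $5h_j$ of $v$, so $\Delta_j(v)=0$. Otherwise, $|\Delta_j(v)|\le5h_j+3\cdot10h_j$. Thus, for all $j\ge0$,
$$
|\Delta_j(v)|\le35h_j\,\mathbf 1\{|v^\top\tilde x|\le5h_j\}.\tag{4}
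$$
Since the bias is uniform, we also have $\tau\{|v^\top\tilde x|\le t\}\le t$.

### B.2 Cancelling Random Signs

**Lemma 4.** *For $0\le\alpha\le1$, there is a random function $a$ on $V$ with $\|a\|_\infty\le\alpha$ such that $W=\frac1m\sum_i\xi_i\phi_{v_i}-\Psi_a$ has the following properties. For each $x\in B_1$, the variable $W(x)$ is symmetric, and*
$$
\mathbb EW(x)^2\le Kr(\alpha,m),\qquad \log\mathbb Ee^{\lambda W(x)}\le K\lambda^2r(\alpha,m)\quad\text{for }|\lambda|\le4\sqrt m .
$$

*Proof.* **Construction.** Let $j_*$ be the largest $j\ge1$ with $m\alpha^2h_j^n\ge L^{6n}$, and let $j_*=0$ if there is none. By maximality, $h_*=h_{j_*}$ satisfies
$$
h_*\le3L^6(1+m\alpha^2)^{-1/n}.\tag{5}
$$
For a region $\Gamma$ of level $j\in\{1,\dots,j_*\}$, let $N_\Gamma$ be the number of neurons in $\Gamma$. Note that $\mathbb EN_\Gamma\ge1$. Put $k=j_*-j$ and
$$
a_\Gamma=\frac1m\sum_{v_i\in\Gamma}\xi_i\,(T_j-T_{j-1})(v_i,\cdot).
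$$
*Discard* $\Gamma$ if
$$
\|a_\Gamma\|_\infty>\frac{\alpha}{2L^n(k+1)^2},
$$
and let $\iota_\Gamma$ be the indicator of this event. Let $a$ be the sum of the $a_\Gamma$ that are not discarded.

Each $a_\Gamma$ is supported within $10h_j$ of $\Gamma$. So at most $L^n$ terms of one level are nonzero at any point, and $\|a\|_\infty\le\frac\alpha2\sum_k(k+1)^{-2}\le\alpha$. Reversing all signs reverses $W$, so $W(x)$ is symmetric.

**Probability of discarding.** Expand $a_\Gamma$ in the functions $\mathbf 1_S/\tau(S)$ of levels $j$ and $j-1$. Its coefficient vector $Y$ is a signed sum of $N_\Gamma$ vectors of Euclidean norm at most $6/m$. Cells of one level are disjoint, so $\|a_\Gamma\|_\infty\le2L^nh_j^{-n}|Y|$. By (2),
$$
\big\|\,\|a_\Gamma\|_\infty\big\|_{(32)}\le KL^{2n}(mh_j^n)^{-1/2}\le K\alpha L^{-n}2^{-k/2}.
$$
Markov's inequality gives
$$
\mathbb E\iota_\Gamma\le K(k+1)^{64}2^{-16k}.\tag{6}
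$$

**Fourth moment.** Fix $x$. Telescoping gives $W(x)=\sum_{j=0}^{j_*}W_j$, where
$$
W_0=\frac1m\sum_i\xi_i\Delta_{j_*}(v_i),\qquad W_j=\sum_{\Gamma\text{ of level }j}\iota_\Gamma X_\Gamma\quad(j\ge1),
$$
and
$$
X_\Gamma=\frac1m\sum_{v_i\in\Gamma}\xi_i(\Delta_{j-1}-\Delta_j)(v_i).
$$
By (2), (4), and $mh_*\ge1$, we have $\|W_0\|_{(4)}^2\le Kh_*^3/m$.

Likewise, $\|X_\Gamma\|_{(8)}^2\le Kh_j^2\tau(\Gamma)/m$. Moreover, $X_\Gamma=0$ unless $\Gamma$ is contained in the slab $\{|v^\top\tilde x|\le13h_j\}$, whose measure is at most $13h_j$.

Given the neurons, the variables $\iota_\Gamma X_\Gamma$ of one level are independent. They are also symmetric, because reversing the signs in $\Gamma$ preserves $\iota_\Gamma$. Hence $\mathbb EW_j^4\le3\,\mathbb E(\sum_\Gamma\iota_\Gamma X_\Gamma^2)^2$. The Minkowski and Cauchy-Schwarz inequalities, together with (6), give
$$
\|W_j\|_{(4)}^2\le\sqrt3\sum_\Gamma(\mathbb E\iota_\Gamma)^{1/4}\|X_\Gamma\|_{(8)}^2
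\le K(k+1)^{16}2^{-4k}\frac{h_j^3}{m}=K(k+1)^{16}2^{-k}\frac{h_*^3}m .
$$
Summing the norms and using (5), we obtain
$$
\|W(x)\|_{(4)}^2\le Kh_*^3/m\le Kr(\alpha,m).\tag{7}
$$

**Exponential moment.** Given the neurons, symmetry and (4) imply
$$
\mathbb E_\xi e^{\lambda\iota_\Gamma X_\Gamma}\le\mathbb E_\xi\cosh(\lambda X_\Gamma)\le e^{K\lambda^2h_j^2N_\Gamma/m^2}.
$$
Thus $\mathbb Ee^{\lambda W_j}\le e^{K\lambda^24^{-j}/m}$ for $j\ge1$. The same bound holds for $j=0$. Hölder's inequality with exponents $2^{j+1}$ gives $\mathbb Ee^{\lambda W(x)}\le e^{K\lambda^2/m}$ for all real $\lambda$.

Finally, use symmetry and $\cosh t\le1+\frac{t^2}2\cosh t$ to get
$$
\mathbb Ee^{\lambda W(x)}\le1+\tfrac{\lambda^2}2\|W(x)\|_{(4)}^2\,\|\cosh(\lambda W(x))\|_{(2)}.
$$
The last factor is at most $K$ when $|\lambda|\le4\sqrt m$. Now apply (7). ∎

### B.3 Proof of Proposition 1

Let $\Xi$ denote either $\|\cdot\|_{L^2(\mathbb P)}^2$ or $\Phi$. Let $\mathcal K$ be the compact set of $3C_0$-Lipschitz functions on $B_1$ that are bounded by $6C_0$.

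The derivative of $\Xi$ at $\delta\in\mathcal K$ is a signed measure $\nu_\delta$. It equals $2\delta\,\mathbb P$ in the first case and $e^\delta\mathbb P/\mathbb E_{\mathbb P}e^\delta-\mathbb P$ in the second. Put $I_\delta=\int\delta\,d\nu_\delta-\Xi(\delta)$ and $F^\delta=F_{\nu_\delta}$. Convexity gives
$$
\int\psi\,d\nu_\delta-I_\delta\le\Xi(\psi)\quad\text{for all bounded }\psi.\tag{8}
$$

Given $\|\ell\|_\infty\le C_0$, let $\theta$ minimize $\Xi(\psi_\theta-\Psi_\ell)$ over $\Theta_C$, and put $\delta=\psi_\theta-\Psi_\ell\in\mathcal K$. First-order optimality gives $\int\psi_\theta\,d\nu_\delta=-C\tau_m|F^\delta|$. Also, $-\int\Psi_\ell\,d\nu_\delta\le C_0\tau|F^\delta|$. Therefore
$$
\Xi(\delta)\le C(\tau-\tau_m)|F^\delta|-B_\delta,\qquad B_\delta=\epsilon C_0\,\tau|F^\delta|+I_\delta .
$$

The term $B_\delta$ is a deterministic function of $\delta$. Take the supremum over $\mathcal K$, symmetrize with an independent copy of the neurons, and assign half of $B_\delta$ to each copy. Followed by (3), this gives
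$$
\begin{aligned}
\mathbb E\sup_\ell\min_\theta\Xi(\psi_\theta-\Psi_\ell)
&\le\mathbb E\sup_{\delta\in\mathcal K}\Big[\frac{2C}m\sum_i\xi_i|F^\delta(v_i)|-B_\delta\Big]\\
&\le\mathbb E\sup_{\delta\in\mathcal K}\Big[\frac{2C}m\sum_i\xi_iF^\delta(v_i)-B_\delta\Big].
\end{aligned}
$$

Apply Lemma 4 with $\alpha=\epsilon/4$. Since $C\le2C_0$, we have $2C\tau(aF^\delta)\le\epsilon C_0\tau|F^\delta|$. The last bracket is therefore at most $\int2CW\,d\nu_\delta-I_\delta$, which by (8) is at most $\Xi(2CW)$.

For the squared norm, Lemma 4 gives $\mathbb E\,\Xi(2CW)\le KC_0^2r(\epsilon/4,m)$. For $\Phi$, symmetry and Jensen's inequality give
$$
\mathbb E\,\Phi(2CW)\le\log\int\mathbb Ee^{2CW(x)}\,d\mathbb P(x).
$$
This obeys the same bound, because $2C\le4C_0\le4\sqrt m$. Finally, $r(\epsilon/4,m)\le16^3r(\epsilon,m)$. ∎

## Appendix C. Proofs of the Main Results

Subsections C.1 and C.2 construct the test functions for the lower bound. The theorems are proved in C.3 and C.4. In the lower bound, the constants $c,K>0$ may depend on the distributions, but not on $m$, $\epsilon$, or $h$.

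### C.1 Test Functions

Let $H_v=\{x:v^\top\tilde x=0\}$, and let $\mathcal Ru(v)=\int_{H_v}u$ be the Radon transform. For $n=1$, this is evaluation at a point. For a symmetric matrix $M$, put $\mathcal L_M=\sum_{k,l}M_{kl}\partial_k\partial_l$.

The Hessian of $\phi_v$ is $ww^\top$ times surface measure on $H_v$. Hence, for $u\in C_c^\infty(\Omega)$,
$$
\eta=\mathcal L_Mu/p\ \text{ belongs to }\mathcal H,\qquad F_\eta(v)=(w^\top Mw)\,\mathcal Ru(v).\tag{9}
$$

Fix a nonnegative $\chi\in C_c^\infty(\Omega)$. Fix a real Schwartz function $\omega$ with $\omega(0)=1$ whose Fourier transform is supported in $\{1\le|\zeta|\le2\}$. For $0<h\le1$, define
$$
u_v(x)=\chi(x)\,\omega(v^\top\tilde x/h),\qquad \varrho(v,v')=\min\{\|v-v'\|_2,\|v+v'\|_2\}.
$$

**Lemma 5.** *For every $N$,*
$$
\begin{aligned}
|\mathcal Ru_v(v')|&\le K_N\big(1+\varrho(v,v')/h\big)^{-N},\\
\Big|\int\mathcal L_Mu_v\,\mathcal L_Mu_{v'}\,dx\Big|&\le K_Nh^{-3}\big(1+\varrho(v,v')/h\big)^{-N}.
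\end{aligned}
$$

*Proof.* Write $v-(w^\top w')v'=(y,\beta)$. Then $y$ is tangent to $H_{v'}$, and $v^\top\tilde x=y^\top x+\beta$ on $H_{v'}$. Since $1-|w^\top w'|\le\|y\|_2$, we have $\varrho\le3(\|y\|_2+|\beta|)$.

If $|\beta|\ge2\|y\|_2$, then $|v^\top\tilde x|\ge\varrho/9$ on $H_{v'}\cap B_1$, and the decay of $\omega$ gives the first bound. Otherwise, $\|y\|_2\ge\varrho/9$. Write $\omega$ as a Fourier integral and integrate by parts $N$ times in the direction of $y$. The frequencies satisfy $|\zeta|\ge1$, so this gives $K_N(h/\|y\|_2)^N$. Together with the trivial bound, it proves the first estimate.

Next, $\mathcal L_Mu_v=\sum_{k=0}^2h^{-k}\chi_{k,w}(x)\,\omega^{(k)}(v^\top\tilde x/h)$, where the $\chi_{k,w}$ form a bounded family in $C_c^\infty(\Omega)$. In the product of two such terms, integrate first over $\{v'^\top\tilde x=t\}=H_{(w',b'-t)}$. The argument above bounds this integral by
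$$
K_Nh^{-4}|\omega^{(k')}(t/h)|\,(1+|t|/h)^N\big(1+\varrho(v,v')/h\big)^{-N}.
$$
Integrating over $t$ contributes a factor of order $h$. ∎

We combine this lemma with the volume estimate
$$
\int\big(1+\varrho(v,v')/h\big)^{-n-1}d\tau(v')\le Kh^n.\tag{10}
$$

### C.2 Proof of Proposition 2

For $|t|\le1$, we have $\frac12\int_{-1}^1\sigma(t+b)\,db=(t+1)^2/4$. So if $\ell$ depends only on $w$, then
$$
\Psi_\ell(x)=\tfrac14x^\top\mathbb E[\ell ww^\top]x+\tfrac12\mathbb E[\ell w]^\top x+\mathrm{const}.\tag{11}
$$
Let $C_0$ be the value claimed for $C_*$. Choose a nonnegative $\chi_0\in C_c^\infty(\Omega)$ that equals one on an open ball $B'$.

(i) On the quadratic forms in $L^1(\mathbb S^{n-1})$, with normalized measure, the functional $w^\top M'w\mapsto2\operatorname{tr}(AM')$ has norm $C_0$. The Hahn-Banach theorem gives $\ell$ with $\|\ell\|_\infty\le C_0$ and $\mathbb E[\ell ww^\top]=2A$. Replacing $\ell$ by its even part and using (11) shows that $C_*\le C_0$.

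Let $M$ attain the maximum in the statement, and put $\eta_0=\mathcal L_M\chi_0/p$. By (9) and integration by parts,
$$
F_{\eta_0}=(w^\top Mw)\mathcal R\chi_0,\qquad
\tau|F_{\eta_0}|=\tfrac12\mathbb E|w^\top Mw|\int\chi_0,\qquad
\langle\eta_0,g\rangle=\operatorname{tr}(AM)\int\chi_0 .
$$

(ii) Taking $\ell=C_0\operatorname{sign}(a^\top w)$ in (11) shows that $C_*\le C_0$. Put $\eta_0=-a^\top\nabla\chi_0/p$ and $M=aa^\top$. Integration by parts and the symmetry $v\mapsto-v$ give
$$
F_{\eta_0}(v)=a^\top w\int_{v^\top\tilde x>0}\chi_0,\qquad
\tau|F_{\eta_0}|=\tfrac12\mathbb E|a^\top w|\int\chi_0,\qquad
\langle\eta_0,g\rangle=\|a\|_2^2\int\chi_0 .
$$

In both cases, $\langle\eta_0,g\rangle=C_0\tau|F_{\eta_0}|>0$. The left side is at most $C_*\tau|F_{\eta_0}|$. Hence $C_*=C_0$ and $0\ne\eta_0\in\mathcal N$. ∎

The formulas for $F_{\eta_0}$ also show that, for any fixed $\chi\in C_c^\infty(B')$,
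$$
|F_{\eta_0}(v)|\ge c\,|w^\top Mw|\quad\text{whenever }H_v\text{ meets the support of }\chi.\tag{12}
$$

### C.3 Proof of Theorem 1

**Upper bound.** For $\epsilon\ge0$, use (1) and Proposition 1 with $C_0=C_*$. For $\epsilon\le0$, apply Lemma 1(c) with $\ell=(1+\epsilon)\ell_*$ and $\delta=\epsilon g$. The oscillation of $g$ is at most $2C_*$, so
$$
\mathbb E\,\mathcal E_m(C)\le\Phi(\epsilon g)+2C_*^2/m\le C_*^2(\epsilon^2/2+2/m).
$$

**Lower bound for $\epsilon\le m^{-1/2}$.** By Lemma 1(b), it suffices throughout to bound $\mathbb E\,d_m(C)^2$ from below. Fix $0\ne\eta_0\in\mathcal N$ and put $F_0=F_{\eta_0}$. For part (c), use the $\eta_0$ from C.2. Lemma 2(a) gives
$$
\|\eta_0\|\,d_m(C)\ge C(\tau-\tau_m)|F_0|-\epsilon C_*\tau|F_0|.
$$
For $\epsilon<0$, taking expectations yields $\mathbb E\,d_m\ge c|\epsilon|$. At $\epsilon=m^{-1/2}$, Lemma 2(c) and the central limit theorem show that $d_m\ge m^{-1/2}$ with probability at least $c$, for large $m$. Since $d_m$ is nonincreasing in $C$, these two facts cover $[-1,m^{-1/2}]$.

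**Choice of a base point.** Now let $m^{-1/2}\le\epsilon\le1$. We choose $M$, $\chi$, and $v_0=(w_0,b_0)$ so that $F_0(v_0)$, $w_0^\top Mw_0$, and $\mathcal R\chi(v_0)$ are all nonzero.

For (c), take $M$ from C.2 and a nonzero $\chi\ge0$ supported in $B'$. Choose $w_0$ with $w_0^\top Mw_0\ne0$, and choose $b_0$ so that $H_{v_0}$ contains a point where $\chi>0$. Then $F_0(v_0)\ne0$ by (12).

For (b), take $M=I$. Here we also arrange that $F_0(-v_0)\ne0$. Put $z=\int x\,\eta_0\,d\mathbb P$, so that $F_0(v)-F_0(-v)=w^\top z$. If $z=0$, any $v_0$ with $F_0(v_0)\ne0$ works. Otherwise, let $w_0=z/\|z\|_2$. The function $F_0(w_0,\cdot)$ passes continuously from $0$ to $\|z\|_2$, and we choose $b_0$ where it equals $\|z\|_2/2$. Since $F_0(\pm v_0)\ne0$, the set $\Omega$ meets both sides of $H_{v_0}$. Being connected, it meets $H_{v_0}$. Take $\chi$ positive at such a point.

In both cases, fix a neighborhood $O'$ of $v_0$ on which $|F_0|$, $|w^\top Mw|$, and $\mathcal R\chi$ are bounded away from zero. For (b), require the same of $|F_0|$ on $-O'$. Let $O$ be a smaller neighborhood whose closure lies in $O'$.

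**Local fluctuations.** Put $s=\operatorname{sign}F_0$ and
$$
k_v(v')=s(v')\,(w'^\top Mw')\,\mathcal Ru_v(v').
$$
Lemma 5 and (10) give $|k_v|\le K$ and $\tau|k_v|\le Kh^n$.

Suppose that $v\in O$ and $\|v'-v\|_2\le ch$, with $c$ small. Then $v'\in O'$ and $\omega(v^\top\tilde x/h)\ge1/2$ on $H_{v'}\cap B_1$, so $|k_v(v')|$ is bounded away from zero. Therefore $\operatorname{Var}_\tau k_v\asymp h^n$ for $h\le h_0$, uniformly on $O$.

If also $mh^n\ge1$, the centered sum $X=m(\tau-\tau_m)k_v$ satisfies $\mathbb EX^2\ge c\,mh^n$ and $\mathbb EX^4\le K(mh^n)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, and hence
$$
\mathbb E|(\tau-\tau_m)k_v|\ge c\sqrt{h^n/m}.\tag{13}
$$

**A dual test function.** Define
$$
u=h^{-n}\int_O\operatorname{sign}\big((\tau-\tau_m)k_v\big)\,u_v\,d\tau(v),\qquad \eta_1=\mathcal L_Mu/p,\qquad F_1=F_{\eta_1}.
$$
The density $p$ is bounded below on the support of $\chi$. So (9), (10), and Lemma 5 give the deterministic bounds
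$$
\|\eta_1\|^2\le Kh^{-n-3},\qquad |F_1(v)|\le K|w^\top Mw|.
$$
Also, $F_1(v)=0$ unless $H_v$ meets the support of $\chi$.

There is thus a constant $\Lambda$ such that $|F_1|\le\Lambda|F_0|+e_h$ on $V$, with $e_h$ as follows.

- For (c), we can take $e_h=0$, by (12).
- For (b), we can take $e_h=K_Nh^N$ for any $N$. Indeed, $|F_0|$ is bounded below on $O'\cup(-O')$. Outside this set, the $\varrho$-distance to $O$ is bounded below, and Lemma 5 applies.

Put $\eta=\Lambda\eta_0+\eta_1$ and $Z=sF_\eta=\Lambda|F_0|+sF_1$. Where $F_0\ne0$, we have $Z\ge-e_h$ and, by Lemma 2(b), $\ell_*=C_*s$ almost everywhere. Where $F_0=0$, we have $Z=0$ and $|F_\eta|\le e_h$. Consequently,
$$
|F_\eta|\le Z+2e_h\ \text{ everywhere},\qquad \ell_*F_\eta\ge C_*(Z-e_h)\ \text{ almost everywhere}.
$$
Lemma 2(a) now gives
$$
\|\eta\|\,d_m(C)\ge C(\tau-\tau_m)Z-\epsilon C_*\tau Z-5C_*e_h .
$$
Here $|Z|\le K$ and $\|\eta\|\le Kh^{-(n+3)/2}$. By the choice of signs in $u$,
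$$
\mathbb E(\tau-\tau_m)Z=h^{-n}\int_O\mathbb E|(\tau-\tau_m)k_v|\,d\tau(v).
$$
Using (13), we conclude that for $h\le h_0$ and $mh^n\ge1$,
$$
Kh^{-(n+3)/2}\,\mathbb E\,d_m(C)\ge c_1(mh^n)^{-1/2}-K_1\epsilon-5e_h.\tag{14}
$$

**Choice of scale.** Let $\epsilon_0=\min\{1,h_0^{n/2},c_1/(2K_1)\}$. For $m^{-1/2}\le\epsilon\le\epsilon_0$, set
$$
h^n=\frac{\epsilon_0^2}{m\epsilon^2}.
$$
Both conditions on $h$ hold, and the right side of (14) is at least $K_1\epsilon-5e_h$.

For (c), $e_h=0$. For (b), the condition $\epsilon\ge m^{-\gamma}$ gives $h^n\le m^{-(1-2\gamma)}$. Taking $N$ large then makes $5e_h\le K_1\epsilon/2$ for all large $m$. In both cases,
$$
\mathbb E\,d_m(C)^2\ge(\mathbb E\,d_m(C))^2\ge c\,\epsilon^2h^{n+3}\ge c\,m^{-1}(m\epsilon^2)^{-3/n}.\qquad∎
$$

### C.4 Proof of Theorem 2

**(a)** Let $\ell_C$ attain $D_C$, and put
$$
\psi_C=\Psi_{\ell_C},\qquad \mu_C\propto e^{\psi_C}\mathbb Q,\qquad F=F_{\mathbb P-\mu_C}.
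$$
First-order optimality gives $\ell_CF=C|F|$ almost everywhere. Let $\Phi_C$ be the functional $\Phi$ with $\mu_C$ in place of $\mathbb P$. Applying (1) to the pair $(\mu_C,\mathbb Q)$ gives
$$
J(\psi)=D_{KL}(\mu_C\|\mathbb Q)+\int\psi\,d(\mathbb P-\mu_C)-\Phi_C(\psi-\psi_C).\tag{15}
$$
At $\psi=\psi_C$, this reads $D_C=D_{KL}(\mu_C\|\mathbb Q)+C\tau|F|$. For any other $\mu$, the Donsker-Varadhan inequality gives $D_C\le D_{KL}(\mu\|\mathbb Q)+C\tau|F_{\mathbb P-\mu}|$. Thus $\mu_C$ is a minimizer, and it is unique by strict convexity.

If $D_C=D_{KL}(\mathbb P\|\mathbb Q)$, then (1) shows that $\psi_C-g$ is almost surely constant. This contradicts $C<C_*$. So the inequality is strict and $\mu_C\ne\mathbb P$. By Lemma 2(c), $\operatorname{Var}_\tau|F|>0$.

Every $\theta\in\Theta_C$ satisfies $\int\psi_\theta\,d(\mathbb P-\mu_C)\le C\tau_m|F|$. Equality holds almost surely for $\hat\psi=\frac1m\sum_i\ell_C(v_i)\phi_{v_i}$. Hence (15) gives
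$$
0\le D_C+C(\tau_m-\tau)|F|-D_{C,m}\le\Phi_C(\hat\psi-\psi_C).
$$
By Lemma 1(c), applied to $\mu_C$, the right side has mean at most $2C^2/m$. The central limit theorem for $\tau_m|F|$ finishes the proof.

**(b)** Put $\lambda_m=1+t/\sqrt m$ and
$$
Y_m=\lambda_m\sqrt m\Big(g-\frac1m\sum_i\ell_*(v_i)\phi_{v_i}\Big)-tg .
$$
The central limit theorem for bounded independent, identically distributed vectors in a separable Hilbert space [20] gives $Y_m\Rightarrow Y=G-tg$.

Define $q(\eta)=\tau(C_*|F_\eta|-\ell_*F_\eta)$, and define $q_m$ in the same way with $\tau_m$. Both are nonnegative, convex, and continuous, and $\mathcal N=\{q=0\}$. Lemma 2(a) can be rewritten as
$$
\sqrt m\,d_m(\lambda_mC_*)=\sup_{\|\eta\|\le1}\big[\langle\eta,Y_m\rangle-\sqrt m\,\lambda_mq_m(\eta)\big].\tag{16}
$$

Almost surely, $q_m$ vanishes on a countable dense subset of $\mathcal N$, and hence on all of $\mathcal N$. So (16) is at least
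$$
\sup_{\eta\in\mathcal N,\ \|\eta\|\le1}\langle\eta,Y_m\rangle=\|\Pi_{\mathcal N}Y_m\|.
$$

For the reverse bound, the functions $F_\eta$ with $\|\eta\|\le1$ are uniformly bounded and equi-Lipschitz on $V$. They therefore form a totally bounded set in the uniform norm, and the law of large numbers gives $\sup_{\|\eta\|\le1}|q_m-q|\to0$ almost surely.

Fix $\beta>0$. Since $\|Y_m\|$ is bounded in probability, with probability tending to one the bracket in (16) is negative for every $\eta$ with $q(\eta)>\beta$. On this event, (16) is at most $M_\beta(Y_m)$, where
$$
M_\beta(y)=\sup\{\langle\eta,y\rangle:\ \|\eta\|\le1,\ q(\eta)\le\beta\}.
$$
The constraint sets are weakly compact and decrease to the unit ball of $\mathcal N$. Thus $M_\beta(y)\downarrow\|\Pi_{\mathcal N}y\|$ as $\beta\downarrow0$. Each $M_\beta$ is continuous, so
$$
M_\beta(Y_m)-\|\Pi_{\mathcal N}Y_m\|\Longrightarrow M_\beta(Y)-\|\Pi_{\mathcal N}Y\|.
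$$
Letting $m\to\infty$ and then $\beta\downarrow0$ shows that the difference between (16) and $\|\Pi_{\mathcal N}Y_m\|$ tends to zero in probability. Hence $\sqrt m\,d_m\Rightarrow\|\Pi_{\mathcal N}Y\|$, and Lemma 1(b) gives the stated limit.

Finally, if $\eta\in\mathcal N$ has norm one, then $\|\Pi_{\mathcal N}Y\|\ge\langle\eta,Y\rangle$. By Lemma 2, the right side is normal with variance $C_*^2\operatorname{Var}_\tau|F_\eta|>0$. The limit is therefore unbounded whenever $\mathcal N\ne\{0\}$. ∎
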